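\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Optimal Rate of Data Selection for $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

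\begin{abstract}
A selector inspects a finite set of points in a Euclidean space and keeps $n$ of them, with nonnegative weights of its choice. A learner solves the $k$-means problem on the points that were kept, and its centers are scored on the whole set. For $k=1$ the best worst-case relative excess loss is $1/n$. We show that for all $n\ge k\ge2$ it is $\sqrt{k/n}$, up to logarithmic factors. Equivalently, the optimal size of a weak $\eps$-coreset for $k$-means is $\tilde\Theta(k/\eps^2)$. The upper bound improves on the size $\tilde O(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\})$ that follows from strong coresets, and for large $k$ it is smaller than the size that strong coresets require. It is attained by sensitivity sampling: we prove that a set of centers can be badly misjudged by the sample only if it is visibly suboptimal on the sample. The lower bound holds in dimension $O(\log(1/\eps))$ and against every selector, even one that knows the optimal centers. In its proof many nearly optimal clusterings compete with the optimal one, and only weights close to the population proportions keep all of them from winning. Without weights and for $k\ge3$, no budget guarantees less than twice the optimal loss.
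\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{hanneke2025} asked how well a fixed, natural learning rule can perform on a dataset when it is trained on the best $n$ examples from that dataset. For convex problems, well-chosen examples can be far more useful than random ones. With weights, $d+1$ examples reproduce the minimizer of an average of strictly convex losses on $\R^d$, and $2d$ examples reproduce the optimal loss of least squares. The reason is that optimality is certified by one linear equation for the gradients, to which the theorems of Carath\'eodory and Steinitz apply.

The basic example of that theory is the mean, and the natural nonconvex extension of the mean is $k$-means. A weighted subset whose optimal centers are within a factor $1+\eps$ of optimal for the whole dataset is called a \emph{weak coreset}. Such sets have been studied at least since \citet{feldman2007}, but to our knowledge their optimal size has remained open, even for $k=2$. The best upper bound that we know of, $\tilde O(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\})$, comes from \emph{strong} coresets, which approximate the loss of every set of $k$ centers. The best lower bound that we know of, $\Omega(k/\eps)$, comes from $k$ distant copies of the problem for the mean. This paper shows that neither is the answer and determines the size up to logarithmic factors.

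\paragraph{Setting.} The selector sees a finite dataset in a Euclidean space of any dimension and assigns nonnegative weights to at most $n$ of its points. The learner returns $k$ centers that minimize the weighted $k$-means loss. The \emph{excess ratio} is $L/L^*-1$, where $L$ is the loss of these centers on the dataset and $L^*$ is the optimal loss. We write $W_k(n)$ for the ratio that the best selection achieves on the worst dataset, and $U_k(n)$ for the same quantity when the selector may repeat points but may not weight them. Section~\ref{sec:setting} has the formal definitions.

\paragraph{Results.} There are absolute constants $c,C>0$ such that, for all $n\ge k\ge2$,
\begin{equation}\label{eq:main}
 \frac{c}{\log^2(2n/k)}\sqrt{\frac kn}\ \le\ W_k(n)\ \le\ C\log^{3/2}(2n)\sqrt{\frac kn}.
\end{equation}
\begin{itemize}
\item \emph{Without weights} (Theorem~\ref{thm:unweighted}). For $k\ge3$ we have $U_k(n)=1$ for every $n\ge k$, already on the line. Weights are therefore necessary for any decay in $n$.
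\item \emph{Upper bound} (Theorem~\ref{thm:sampling}). Sensitivity sampling attains the right-hand side of \eqref{eq:main}. It runs in polynomial time, and the guarantee extends to learners that minimize the selected loss only approximately.
\item \emph{Lower bound} (Theorem~\ref{thm:barrier}). The left-hand side of \eqref{eq:main} holds for datasets of dimension $O(\log(2n/k))$. In that dimension $O(\log(2n/k))$ weighted points reproduce a mean exactly.
\item \emph{Coresets} (Corollary~\ref{cor:size}). The optimal size of a weak $\eps$-coreset lies between $ck\eps^{-2}\log^{-4}(1/\eps)$ and $Ck\eps^{-2}\log^3(k/\eps)$. For $\eps$ of order $k^{-1/4}$ this is $\tilde\Theta(k^{3/2})$, whereas strong coresets need $\Omega(k^2)$ points \citep{huang2024}.
\end{itemize}
Table~\ref{tab:sizes} compares the sizes. We do not determine the logarithmic factors.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
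\begin{tabular}{@{}lll@{}}
\toprule
Case & Points needed for accuracy $\eps$ & Source\\
\midrule
Weak, $k=1$ & $\lceil1/\eps\rceil$ & classical\\
Weak, $k\ge2$ & $\tilde\Theta(k/\eps^2)$ & Theorems~\ref{thm:sampling}, \ref{thm:barrier}\\
Weak, unweighted, $k\ge3$ & unbounded if $\eps<1$ & Theorem~\ref{thm:unweighted}\\
Strong & $\tilde O(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\})$ & \citet{cohenaddad2021,cohenaddad2022b}\\
Strong, $\eps=\Omega(k^{-1/4})$ & $\Omega(k/\eps^4)$ & \citet{huang2024}\\
\bottomrule
\end{tabular}
\caption{Worst-case sizes of coresets for $k$-means, with no restriction on the dimension. A tilde hides powers of $\log(k/\eps)$.}
\label{tab:sizes}
\end{table}

\paragraph{Why two centers are different.} It is not enough for a selection to reproduce the centroids of the right clusters. Consider the uniform distribution on the two circles $(\pm a,\cos t,\sin t)$ in $\R^3$, with $a=0.65$. Compared with a single center at the origin, separating the circles lowers the loss by $a^2=0.4225$. Cutting both circles by a plane through their axis lowers it only by $(2/\pi)^2\approx0.405$. The four points $(a,\pm1,0)$ and $(-a,0,\pm1)$ reproduce the centroids of both circles exactly. On these points, however, the cut with normal $(0,1,1)/\sqrt2$ lowers the loss by $\frac12$, so the learner does not return the two centroids. The selector has to defeat the cuts in all directions at once. It cannot weaken them on average, because the average of $|\ip uy|$ over directions $u$ is the same for every point $y$ of a circle. We show that in logarithmic dimension this forces it to keep nearly the population proportions.

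\paragraph{Why weak coresets are smaller.} The solutions that a sample judges worst leave some clusters far from all centers and surround them with many centers whose exact positions matter little to the other points. Such centers are free to overfit the sampled points of the abandoned clusters. But a center that is free to move can also be moved into an abandoned cluster, which lowers the loss on the sample. A matching between free centers and abandoned clusters turns this observation into an inequality that holds for all solutions.

\paragraph{Related work.} The selection problem, with and without weights, was formulated by \citet{hanneke2025}; sharp values for weighted least squares were found by, among others, \citet{zhang2026} and \citet{liu2026}. \citet{borodow2026} proves a lower bound for unweighted least squares with several labels by \emph{freezing} the selection, that is, with a dataset on which every accurate selection keeps nearly the population proportions of certain rows. Theorem~\ref{thm:barrier} uses this device, with competing clusterings in the role that an extra label plays there. The bound $1/n$ for the mean is the sampling lemma of \citet{inaba1994}.

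Sensitivity sampling is due to \citet{langberg2010} and \citet{feldman2011}. For strong coresets, the sizes $\tilde O(k/\eps^4)$ and $\tilde O(k^{3/2}/\eps^2)$ were proved by \citet{cohenaddad2021} and \citet{cohenaddad2022b}. \citet{bansal2024} showed that sensitivity sampling attains both, and that it attains $\tilde O(k/\eps^2)$ on datasets that satisfy a stability assumption; we make no assumption on the dataset. Chaining, and the subtraction of the loss of a reference center from the losses of its cluster, are standard in this line of work. Exchanges of centers are the basic tool in the analysis of local search \citep{kanungo2004}, and we cover inner products by the perceptron argument of \citet{zhang2002}. The new ingredient of the upper bound is Lemma~\ref{lem:exchange}.

The lower bounds $\Omega(k/\eps^2)$ of \citet{cohenaddad2022a} and $\Omega(k/\eps^4)$ of \citet{huang2024} concern strong coresets. They exhibit a solution whose loss is misjudged, and this need not be a solution that the learner would return. For independent samples from a bounded distribution, the additive excess loss has order $\sqrt{k/n}$ in high dimension, up to logarithms \citep{bartlett1998,fefferman2016}. The lower bound there rests on ignorance of the distribution and says nothing about an informed selector. Lemma~\ref{lem:freeze} is related to lower bounds for the approximation of zonoids and for subspace sketches \citep{bourgain1989,li2021}, which also use harmonic analysis of the function $|\ip\theta u|$. Those bounds assume approximation from both sides, whereas we have an inequality in one direction only.

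\paragraph{Organization.} After the definitions in Section~\ref{sec:setting}, Section~\ref{sec:unweighted} deals with unweighted selection. The upper and lower bounds are stated and outlined in Sections~\ref{sec:sampling} and~\ref{sec:barrier} and combined in Section~\ref{sec:coresets}. Section~\ref{sec:disc} lists open questions. Appendices~\ref{app:sampling} and~\ref{app:barrier} contain the full proofs.

\section{Setting}\label{sec:setting}

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The constants $C,C_1,c_0,c_1,\dots$ and those implicit in $O(\cdot)$ are positive and absolute, and $C$ may change from line to line.

\paragraph{Datasets and selections.} A \emph{dataset} is a finite set $P\subset\R^d$ with positive rational masses $\mu(x)$; up to a common factor, which affects none of our ratios, it is a finite multiset. A \emph{solution} is a nonempty set $S\subset\R^d$ of at most $k$ \emph{centers}. A \emph{selection} of budget $n$ is a nonzero function $w\colon P\to[0,\infty)$ whose support has at most $n$ points. It is \emph{unweighted} if its values are integers with sum $n$. Put
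\[
 L(S)=\sum_{x\in P}\mu(x)\dist(x,S)^2,\qquad L_w(S)=\sum_{x\in P}w(x)\dist(x,S)^2,
\]
and let $L^*$ and $L_w^*$ be their minima over solutions. If $L^*>0$, the \emph{excess ratio} of $w$ is
\[
 \rho(w)=\sup\big\{L(S)/L^*-1:\ L_w(S)=L_w^*\big\}.
\]

\begin{definition}\label{def:W}
For $n\ge k$ let $W_k(n)=\sup_P\inf_w\rho(w)$, where $P$ ranges over datasets of all dimensions with $L^*>0$ and $w$ over selections of budget $n$. Let $U_k(n)$ be the same quantity with unweighted selections.
\end{definition}

We call $w$ a \emph{weak $\eps$-coreset} if $\rho(w)\le\eps$, and a \emph{strong $\eps$-coreset} if $|L_w(S)-L(S)|\le\eps L(S)$ for all solutions $S$. Definitions of weak coresets vary, and some also ask that approximate minimizers of $L_w$ be good. Our lower bound is for the less demanding definition above, and our upper bound covers approximate minimizers too (Corollary~\ref{cor:approx}).

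\paragraph{Centroids.} We use the following standard fact. Suppose that the support of $w$ has at least $k$ points, that $S$ minimizes $L_w$, and that every point of the support is assigned to a nearest center. Then $S$ has $k$ centers, and each is the weighted centroid of a nonempty cluster. Indeed, if fewer than $k$ centers were used, a new center at an uncovered point would lower the loss, and so would moving a center to the centroid of its cluster.

\section{Selection without weights}\label{sec:unweighted}

For one center $W_1(n)=U_1(n)=1/n$. The mean of $n$ independent draws has expected excess ratio $1/n$, and on $N$ orthonormal points of equal mass every selection has excess ratio at least $1/n-1/N$. With three centers, repetition can no longer replace weights.

\begin{theorem}[Unweighted selection]\label{thm:unweighted}
For all $n\ge k\ge1$ we have $W_k(n)\le U_k(n)\le1$. If $k\ge3$, then $U_k(n)=1$, and this value is attained by a dataset on the line.
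\end{theorem}

\begin{proof}
From each of the $k$ optimal clusters take a point nearest to its centroid, and repeat these points to fill the budget. The only minimizer of $L_w$ consists of the $k$ points. Moving a center from the centroid to the nearest point of its cluster at most doubles the loss of the cluster, so $\rho\le1$.

Let $k\ge3$. Give mass $1$ to the points $9$ and $11$, and mass $8n^2$ to the points $0$, $1/n$ and $100j$ for $1\le j\le k-3$. There are $k+1$ points and $0<L^*\le2$. If a selection omits a point, then its support is a minimizer of $L_w$ and has loss at least $4$ on the dataset. Otherwise a minimizer of $L_w$ merges exactly two points. Merging $0$ and $1/n$ costs at most $1/n$ on the selection, and every other merge costs at least $2$. So these two points share a center, and the loss on the dataset is again at least $8n^2\cdot\frac12n^{-2}=4$.
\end{proof}

\section{Selection by sampling}\label{sec:sampling}

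Let $A$ be any solution with $L(A)>0$; we call its centers \emph{anchors}. Assign every point to a nearest anchor and discard unused anchors. The \emph{cell} $P_j$ of the anchor $a_j$ has mass $\pi_j=\mu(P_j)$ and loss $v_j=\sum_{x\in P_j}\mu(x)\|x-a_j\|^2$. Define the \emph{radius} $r_j$ of the cell and the \emph{scale} $s(x)$ of a point by
\[
 r_j^2=\frac{v_j+L(A)/k}{\pi_j},\qquad s(x)^2=\|x-a_j\|^2+r_j^2\quad(x\in P_j),\qquad Z=\sum_{x\in P}\mu(x)s(x)^2 .
\]
\emph{Sensitivity sampling} draws $x_1,\dots,x_n$ independently with probabilities $\mu(x)s(x)^2/Z$ and gives the draw $x_i$ the weight $w_i=Z/(n\,s(x_i)^2)$. The weights of repeated points are added to form the selection $w$.

\begin{theorem}[Sampling]\label{thm:sampling}
There is an absolute constant $C_1$ with the following property. If $\eps:=C_1\sqrt{k/n}\,\log^{3/2}(2n)\le1$, then with probability at least $9/10$, for all solutions $S$ and all $\gamma\in(0,1]$,
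\begin{equation}\label{eq:sampling}
 |L_w(S)-L(S)|\ \le\ \frac\eps\gamma\,\big(L(S)+L(A)\big)+\gamma\,\big(L_w(S)-L_w^*\big).
\end{equation}
\end{theorem}

The last term vanishes for the solutions that the learner returns. It cannot be dropped for all solutions, since this would give strong coresets below the lower bound of \citet{huang2024}.

\paragraph{Outline of the proof.} Let $L(A)=1$, and consider a solution with $L(S)=O(1)$. Put $t_j=\dist(a_j,S)/r_j$, and call the cell $j$ \emph{abandoned} if $t_j\ge T:=100/\gamma$.

\emph{Step 1: anchored solutions (Lemma~\ref{lem:uniform}).} Suppose that every center $c$ lies within $\lambda_c\,s(x)$ of an anchor, for all points $x$ that it serves, where $\lambda_c\ge1$. Then its effect on the sample can be described to accuracy $\zeta$ with $O(\lambda_c^2\zeta^{-2}\log n)$ bits. If $\sum_c\lambda_c^2=O(kT^2)$, chaining bounds the error by $O(T\eps)$. The points of cells that are not abandoned require only $\lambda_c=O(T)$.

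\emph{Step 2: centers that are expensive to move (Lemma~\ref{lem:exchange}).} Suppose that $c$ is near an abandoned cell and that moving it to the anchor of that cell would cost a constant fraction of the loss of the cell. Then $c$ serves a large loss or a large weight. In both cases $\lambda_c^2=O(k\kappa_c)$ is enough for this cell, where the numbers $\kappa_c$ measure the loss served by $c$ and have a bounded sum.

\emph{Step 3: centers that are cheap to move (Lemma~\ref{lem:exchange}).} Match such centers greedily to abandoned cells, in decreasing order of $t_j$. On the unmatched cells, a center that is matched to the cell $j$ needs only $\lambda_c=O(t_j)$, and $\sum_jt_j^2=O(k)$. Step~1 therefore applies to the unmatched cells. Moving all matched centers at once shows that the matched cells have total loss $O(L_w(S)-L_w^*)$, and on them the sample has relative error $O(1/T+\eps)$.

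The complete proof is in Appendix~\ref{app:sampling}.

\begin{corollary}\label{cor:approx}
Suppose that \eqref{eq:sampling} holds with $\eps\le\frac14$ and that $L(A)\le\alpha L^*$. Then every solution with $L_w(S)\le(1+\xi)L_w^*$, where $\xi\ge0$, satisfies $L(S)\le(1+2\xi)(1+O(\alpha\eps))\,L^*$. Moreover, $w$ is a strong $O(\alpha\sqrt\eps)$-coreset.
\end{corollary}

\begin{proof}
Apply \eqref{eq:sampling} with $\gamma=1$ to a minimizer of $L$. This gives $L_w^*\le(1+(1+\alpha)\eps)L^*$. Applied to $S$, it gives $(1-\eps)L(S)\le(1+2\xi)L_w^*+\alpha\eps L^*$, and the first claim follows. With $\gamma=\sqrt\eps\le\frac12$ we obtain $|L_w-L|\le\sqrt\eps\,\big((2+\alpha)L+|L_w-L|\big)$ for every solution, which proves the second.
\end{proof}

Taking $A$ optimal and $\xi=0$ gives the upper bound in \eqref{eq:main} when $\eps\le\frac14$; otherwise it follows from $W_k(n)\le1$. A solution $A$ with $\alpha=O(1)$ can be found in polynomial time \citep{kanungo2004}, so the selector can be made efficient. The second claim recovers the known size $\tilde O(k/\eps^4)$ of strong $\eps$-coresets.

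\section{A barrier for two or more centers}\label{sec:barrier}

\begin{theorem}[Lower bound]\label{thm:barrier}
There is an absolute constant $c_0>0$ such that for all $n\ge k\ge2$ there is a dataset of dimension $O(\log(2n/k))$ on which every selection of budget $n$ satisfies
\[
 \rho(w)\ \ge\ \frac{c_0}{\log^2(2n/k)}\sqrt{\frac kn}.
\]
If the support of $w$ has at least $k$ points, the bound holds for every minimizer of $L_w$.
\end{theorem}

The proof rests on the following lemma. It says that a nonnegative function of the form $\sum_iz_i|\ip{\theta_i}{\cdot}|$ cannot have a small average unless its coefficients are small.

\begin{lemma}[Freezing]\label{lem:freeze}
Let $M$ exceed an absolute constant, and let $\theta_1,\dots,\theta_M\in\R^D$ be unit vectors with $|\ip{\theta_i}{\theta_l}|\le\frac1{10}$ for $i\ne l$. If $z\in\R^M$ and $F(g)=\sum_iz_i|\ip{\theta_i}g|\ge0$ for all $g\in\R^D$, then
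\[
 \|z\|\ \le\ 30\log M\cdot\sum_iz_i .
\]
\end{lemma}

\begin{proof}
We may assume that $\|z\|=1$, so that $\|z\|_1\le\sqrt M$. Let $G$ be a standard Gaussian vector in $\R^D$, let $\beta=\E|G_1|=\sqrt{2/\pi}$, and put $\psi(t)=\E[|G_1|\cos(tG_1)]$. Then $|\psi|\le1$. Two integrations by parts and the Riemann--Lebesgue lemma give $t^2\psi(t)\to-\beta$ as $t\to\infty$. Hence $|\psi(\omega)|\ge1/(24\log M)$ for $\omega=\sqrt{12\log M}$ and large $M$. Splitting $G$ into its components along $\theta_l$ and orthogonal to $\theta_l$ gives
\[
 \hat F(\xi):=\E\big[F(G)\,e^{\mathrm i\ip\xi G}\big]=\sum_lz_l\,\psi(\ip\xi{\theta_l})\exp\big(-\tfrac12\dist(\xi,\R\theta_l)^2\big).
\]
For $l\ne i$ the squared distance from $\theta_i$ to the line $\R\theta_l$ is at least $0.99$. For $i\ne j$ and every $l$, the squared distance from $\theta_i-\theta_j$ to this line is at least $1.8-1.1^2>\frac12$. Since $e^{-\omega^2/4}=M^{-3}$,
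\[
 |\hat F(\omega\theta_i)-z_i\psi(\omega)|\le M^{-3}\|z\|_1,\qquad|\hat F(\omega\theta_i-\omega\theta_j)|\le M^{-3}\|z\|_1\quad(i\ne j).
\]
For $\Psi(g)=\sum_iz_ie^{\mathrm i\omega\ip{\theta_i}g}$ it follows that
\[
 |\E[F\Psi]|\ge|\psi(\omega)|-M^{-2},\qquad\E[F|\Psi|^2]\le\E F+M^{-3/2},
\]
where all functions are evaluated at $G$. Because $F\ge0$, the Cauchy--Schwarz inequality gives $|\E[F\Psi]|^2\le\E F\cdot\E[F|\Psi|^2]\le(\E F+M^{-3/2})^2$. Therefore $\beta\sum_iz_i=\E F\ge|\psi(\omega)|-2M^{-3/2}\ge1/(30\log M)$ for large $M$, and $\beta<1$.
\end{proof}

\paragraph{Outline of the proof of Theorem~\ref{thm:barrier}.} For $k=2$ the dataset consists of the $4M$ points $(\pm a,\pm R\theta_i)$, where the $\theta_i$ are random unit vectors in dimension $D=O(\log M)$. With $\eta$ of order $\sqrt{D/M}$, the radius $R$ is chosen so that the average of $R|\ip u{\theta_i}|$ is $\beta\pm\eta$ for every unit vector $u$, and $a=\beta+3\eta$. The optimal centers $(\pm a,0)$ then beat the cuts with normals $(0,u)$ by a margin of order $\eta$, and every solution within $\eta$ of the optimum is close to them (Lemma~\ref{lem:block}). Suppose that the learner returns such a solution. Then no cut is better on the selection, so the \emph{weighted} average of $R|\ip u{\theta_i}|$ is at most $\beta+O(\eta)$ for every $u$. Lemma~\ref{lem:freeze} places the weights within $O(\eta\log M)$ of the uniform weights in Euclidean norm, which requires $\Omega(M/\log^3M)$ points (Lemma~\ref{lem:support}). A smaller selection has excess ratio of order at least $\eta/D$. For general $k$ we take $\lfloor k/2\rfloor$ distant copies and show that uneven distributions of the centers among the copies are expensive. The details are in Appendix~\ref{app:barrier}.

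\section{Weak and strong coresets}\label{sec:coresets}

Solving \eqref{eq:main} for $n$ gives the size of weak coresets.

\begin{corollary}[Size of weak coresets]\label{cor:size}
Let $k\ge2$, and let $\eps>0$ be smaller than an absolute constant. Every dataset with $L^*>0$ has a weak $\eps$-coreset with $O(k\eps^{-2}\log^3(k/\eps))$ points. There is a dataset of dimension $O(\log(1/\eps))$ on which every weak $\eps$-coreset has $\Omega(k\eps^{-2}\log^{-4}(1/\eps))$ points.
\end{corollary}

\citet{huang2024} prove that strong $\eps$-coresets for Euclidean $k$-means need $\Omega(k/\eps^4)$ points in the worst case when $\eps=\Omega(k^{-1/4})$. In this range, preserving the loss of all solutions is thus more expensive than preserving the quality of the optimal ones by a factor $\tilde\Theta(\eps^{-2})$.

\section{Discussion}\label{sec:disc}

For $k\ge2$ the worst-case excess ratio of weighted data selection for $k$-means is $\sqrt{k/n}$ up to logarithms. A selector with unlimited computation therefore gains at most logarithmic factors over independent importance sampling in the worst case. Three questions are left open.

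\emph{Logarithms.} The two sides of \eqref{eq:main} differ by a factor $O(\log^{7/2}(2n))$. We do not know whether $\sqrt n\,W_2(n)$ tends to zero.

\emph{Two centers without weights.} The lower bound of Theorem~\ref{thm:barrier} applies to $U_2(n)$, while the obstruction of Theorem~\ref{thm:unweighted} needs three centers. What is the order of $U_2(n)$?

\emph{Fixed dimension and other losses.} Our hard datasets have logarithmic dimension. The rate in a fixed dimension, and the corresponding rates for $k$-median, are not determined here.

\appendix

\section{Proof of Theorem~\ref{thm:sampling}}\label{app:sampling}

\subsection{Preliminaries}

Scale the space so that $L(A)=1$; this changes neither the sampling law nor the weights. Put $b_j=\pi_jr_j^2=v_j+1/k$, so that $\sum_jb_j\le2$ and $1\le Z\le3$. Put $\eps_0=\sqrt{k/n}\,\log^{3/2}(2n)$. Since $C_1\eps_0\le1$ and $C_1$ is large, we may assume that $\eps_0\le\frac1{10}$, that $k\le n$ and that $n$ exceeds any given absolute constant. For a signed measure $\nu$ on $P$ write $\nu(f;E)=\sum_{x\in E}\nu(x)f(x)$, and for a set $J$ of cells write $P_J=\bigcup_{j\in J}P_j$. We abbreviate $s_i=s(x_i)$.

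Let $\mathcal E$ be the event that
\[
 |w(P_j)-\pi_j|\le\eps_0\pi_j\quad\text{and}\quad w(s^2;P_j)\le4b_j\qquad\text{for all }j .
\]
The weight $w(P_j)$ is an average of $n$ independent variables with mean $\pi_j$ and values in $[0,3k\pi_j]$. The number $w(s^2;P_j)$ is an average of $n$ independent variables with mean $\mu(s^2;P_j)\in[1/k,2b_j]$ and values in $[0,3]$. By the multiplicative Chernoff bound,
\[
 \Prob(\mathcal E^c)\le4k\exp\big(-\eps_0^2n/(9k)\big)\le\frac1{20k}.
\]
The variable $Q=\max\{1,\max_jw(P_j)/\pi_j\}$ is at most $1.1$ on $\mathcal E$ and at most $3k$ always, so $\E Q\le2$.

For a solution $S$ put
\[
 d_j=\dist(a_j,S),\qquad t_j=d_j/r_j,\qquad V_j=\pi_jd_j^2=b_jt_j^2,\qquad V=\sum_jV_j,\qquad\Delta=L_w(S)-L_w^* .
\]
Since $b_j\ge1/k$, and since $d_j\le\dist(x,S)+\|x-a_j\|$ for every $x$,
\begin{equation}\label{eq:V}
 t_j^2\le kV_j,\qquad V\le2L(S)+2 .
\end{equation}
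On $P_j$ let $f_S(x)=\dist(x,S)^2-d_j^2$. Then
\begin{equation}\label{eq:f}
 |f_S|\le2d_js+s^2\le(2t_j+1)s^2\qquad\text{on }P_j .
\end{equation}
On $\mathcal E$ we therefore have
\begin{equation}\label{eq:split}
 \big|L_w(S)-L(S)-(w-\mu)(f_S;P)\big|\le\eps_0V,\qquad|(w-\mu)(f_S;P_j)|\le6(2t_j+1)b_j .
\end{equation}
Finally, for a center $c$ let $\delta_c=\dist(c,A)$. Every data point $x$ is within $s(x)$ of an anchor, so
\begin{equation}\label{eq:delta}
 \delta_c\le\|x-c\|+s(x)\qquad\text{for all }x\in P .
\end{equation}

\begin{definition}
Let $S$ be a solution, $J$ a set of cells and $B\ge1$ an integer. The pair $(S,J)$ is \emph{$B$-anchored} if there are integers $\lambda_c\ge1$, $c\in S$, with $\sum_c\lambda_c^2\le kB^2$ such that $\delta_c\le\lambda_c\,s(x)$ whenever $x\in P\setminus P_J$ and $c$ is a center of $S$ nearest to $x$.
\end{definition}

This property does not refer to the sample.

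\subsection{Exchanging centers}

\begin{lemma}[Exchange]\label{lem:exchange}
Assume $\mathcal E$. For every solution $S$ and every $T\ge100$ there is a set $J$ of cells such that
\begin{enumerate}
\item[(i)] $t_j\ge T$ for all $j\in J$, and $\sum_{j\in J}V_j\le2\Delta$;
\item[(ii)] $(S,J)$ is $B$-anchored for some $B\le C(T+\sqrt V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign every draw to a nearest center of $S$, and let $\Omega_c$ be the set of indices assigned to $c$. Put
\[
 m_c=\sum_{i\in\Omega_c}w_i,\qquad\kappa_c=\sum_{i\in\Omega_c}w_i\big(\|x_i-c\|^2+s_i^2\big).
\]
We have $\sum_iw_is_i^2=Z\le3$ and $L_w(S)\le2\sum_jw(P_j)d_j^2+2Z\le3V+6$. Together with \eqref{eq:delta} this gives
\begin{equation}\label{eq:kappa}
 \sum_c\kappa_c\le3V+9,\qquad m_c\delta_c^2\le2\kappa_c .
\end{equation}
Join the center $c$ and the cell $j$ by an edge if
\[
 t_j\ge T,\qquad\|c-a_j\|\le2d_j,\qquad\sum_{i\in\Omega_c}w_i\|x_i-a_j\|^2\le V_j/4 .
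\]
Go through the cells in nonincreasing order of $t_j$, and match each to a neighbor that is not yet matched, if there is one. Let $J$ be the set of matched cells. Put $\tau_c=t_j$ if $c$ is matched to $j$, and $\tau_c=0$ if $c$ is unmatched.

\emph{Part (i).} Let $j\in J$. By Minkowski's inequality and $\mathcal E$, the draws in $P_j$ contribute at least
\[
 \Big(d_j\sqrt{w(P_j)}-\sqrt{w(s^2;P_j)}\Big)^2\ \ge\ \big(\sqrt{0.9}-2/T\big)^2V_j\ \ge\ 0.86\,V_j
\]
to $L_w(S)$. Let $S'$ arise from $S$ by replacing every matched center with the anchor of its cell. It is a solution. Serve the draws in $P_j$, $j\in J$, by $a_j$; this costs at most $4b_j\le4V_j/T^2$ for each $j$. Serve every other draw by its old center if that center is unmatched, and by the replacement otherwise. By the definition of an edge, the draws of the last kind cost at most $\sum_{j\in J}V_j/4$ in total. Hence
\[
 \Delta\ \ge\ L_w(S)-L_w(S')\ \ge\ \sum_{j\in J}\big(0.86-\tfrac14-4/T^2\big)V_j\ \ge\ \tfrac12\sum_{j\in J}V_j .
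\]

\emph{Part (ii).} Let $x\in P_j$ with $j\notin J$, and let $c$ be a center nearest to $x$. Then
\[
 \delta_c\le\|c-a_j\|\le\dist(x,S)+\|x-a_j\|\le d_j+2s(x).
\]
If $d_j\le Ts(x)$, then $\delta_c\le(T+2)s(x)$. Otherwise $t_j>T$ and $\delta_c\le\|c-a_j\|\le2d_j=2t_jr_j$, and there are two cases.

If $c$ and $j$ are joined by an edge, then $c$ was already matched when $j$ was considered, because $j$ remained unmatched. Thus $\tau_c\ge t_j$ and $\delta_c\le2\tau_c\,s(x)$.

If they are not joined, then the third condition for an edge fails, and
\[
 V_j/4<\sum_{i\in\Omega_c}w_i\|x_i-a_j\|^2\le2\kappa_c+8m_cd_j^2 .
\]
So $\kappa_c>V_j/16$ or $m_c>\pi_j/64$. In the former case \eqref{eq:V} gives $\delta_c^2\le4t_j^2r_j^2\le64k\kappa_cr_j^2$. In the latter case \eqref{eq:kappa} and $1/\pi_j\le kr_j^2$ give $\delta_c^2\le128k\kappa_cr_j^2$.

Since $r_j\le s(x)$, in all cases $\delta_c\le\lambda_cs(x)$ with
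\[
 \lambda_c=\Big\lceil\sqrt{(T+2)^2+4\tau_c^2+128k\kappa_c}\,\Big\rceil .
\]
Different centers are matched to different cells, so $\sum_c\tau_c^2\le kV$ by \eqref{eq:V}. With \eqref{eq:kappa} we obtain $\sum_c\lambda_c^2\le Ck(T^2+V)$.
\end{proof}

\subsection{Uniform convergence for anchored solutions}

\begin{lemma}\label{lem:uniform}
With probability at least $19/20$ the following holds for all integers $1\le K\le n$ and $B\ge1$. If $(S,J)$ is $B$-anchored and $V\le K^2$, then $|(w-\mu)(f_S;P\setminus P_J)|\le CKB\,\eps_0$.
\end{lemma}

\begin{proof}
Let $\mathcal F(K,B)$ be the set of functions $h=f_S\one_{P\setminus P_J}/s^2$ that come from such pairs, and let $\mathcal H=\bigcup_{K,B}\mathcal F(K,B)/(KB)$. This class is deterministic, and it contains zero because $J$ may consist of all cells. Moreover
\[
 (w-\mu)(f_S;P\setminus P_J)=Z\Big(\frac1n\sum_ih(x_i)-\E h(x_1)\Big).
\]
We fix the sample and bound the covering numbers $\mathcal N(\cdot)$ of $\mathcal H$ in the norm $\|h\|_n=(\frac1n\sum_ih(x_i)^2)^{1/2}$. Let $\zeta\in(0,1]$.

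\emph{Inner products.} Let $e_1,\dots,e_n$ be fixed vectors of norm at most one, let $\|y\|\le1$ and let $0<\upsilon\le1$. Start from $\tilde y=0$. As long as $|\ip{e_i}{y-\tilde y}|>\upsilon$ for some $i$, add $\upsilon e_i$ to $\tilde y$, with the sign of this inner product. Every step lowers $\|y-\tilde y\|^2$ by at least $\upsilon^2$. The process therefore ends with $|\ip{e_i}{y-\tilde y}|\le\upsilon$ for all $i$, and at most $(2n+1)^{1/\upsilon^2}$ vectors $\tilde y$ can arise.

\emph{One center.} Let $c\in S$ and $\lambda=\lambda_c$, and let $a$ be an anchor nearest to $c$. Call $c$ \emph{active} at $i$ if $\delta_c\le\lambda s_i$. The set of such $i$ is an upper level set of $(s_i)$, so there are at most $n+1$ possibilities for it. Suppose that it is nonempty, and let $\underline s$ be the least $s_i$ on it. Then $y=(c-a)/(\lambda\underline s)$ has norm at most one. Let $e_i$ be the unit vector in the direction $x_i-a$, or zero if $x_i=a$. Construct $\tilde y$ as above with $\upsilon=\zeta/\lambda$, round $\|y\|^2$ down to a multiple $g$ of $\upsilon^2$, and put
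\[
 q_c(i)=\frac{\|x_i-a\|^2-2\lambda\underline s\,\ip{x_i-a}{\tilde y}+\lambda^2\underline s^2g}{s_i^2},\qquad\phi_c(i)=\frac{\|x_i-c\|}{s_i}.
\]
By \eqref{eq:delta}, $\|x_i-a\|\le\|x_i-c\|+\delta_c\le(2\phi_c(i)+1)s_i$. If $c$ is active at $i$, then $\underline s\le s_i$, and hence
\begin{equation}\label{eq:onecenter}
 |q_c(i)-\phi_c(i)^2|\le\frac{2\zeta\underline s\,\|x_i-a\|+\zeta^2\underline s^2}{s_i^2}\le\zeta\,(4\phi_c(i)+3).
\end{equation}
Given $\lambda$, the anchor, the active set, $\tilde y$ and $g$ can be chosen in at most $\exp(C\lambda^2\zeta^{-2}\log(2n))$ ways.

\emph{All centers.} Let $x_i\in P_j$ with $j\notin J$, and put $\phi=\dist(x_i,S)/s_i$. Let $q(i)$ be the minimum of $q_c(i)$ over the centers that are active at $i$. A nearest center is active, so $q(i)\le\phi^2+\zeta(4\phi+3)$. Every active center has $\phi_c(i)\ge\phi$, so by \eqref{eq:onecenter}
\[
 q_c(i)\ge(\phi_c(i)-2\zeta)^2-7\zeta\ge\max\{\phi-2\zeta,0\}^2-7\zeta\ge\phi^2-\zeta(4\phi+7).
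\]
Round $t_j^2\in[0,kK^2]$ down to a multiple $\hat t_j$ of $\zeta$. Define $\tilde h(i)=q(i)-\hat t_jr_j^2/s_i^2$ for these $i$, and $\tilde h(i)=0$ if $x_i\in P_J$. Write $p_i=d_j/s_i$ for $x_i\in P_j$. Since $\phi\le p_i+1$, and by \eqref{eq:f},
\[
 |h(x_i)-\tilde h(i)|\le\zeta(4p_i+12),\qquad|h(x_i)|\le2p_i+1,\qquad\frac1n\sum_ip_i^2=\frac1Z\sum_jw(P_j)d_j^2\le QK^2 .
\]
Thus $\|h-\tilde h\|_n\le16\zeta K\sqrt Q$ and $\|h\|_n\le3K\sqrt Q$.

There are at most $2^{kB^2}$ sequences $(\lambda_c)$ of positive integers with sum at most $kB^2$, at most $2^k$ sets $J$, and at most $(n^3/\zeta+1)^k$ sequences $(\hat t_j)$. So the number of vectors $\tilde h$ for given $K$ and $B$ is at most $\exp(CkB^2\zeta^{-2}\log(2n))$.

\emph{Chaining.} Let $0<\varrho\le1$. For the at most $n/\varrho$ pairs $(K,B)$ with $B\le1/\varrho$ use the covers above with $\zeta=\varrho B$. For the other pairs, all functions in $\mathcal F(K,B)/(KB)$ have norm at most $3\varrho\sqrt Q$. Therefore
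\[
 \log\mathcal N\big(16\varrho\sqrt Q\big)\le Ck\varrho^{-2}\log(2n),
\]
and $\mathcal H$ lies in the ball of radius $3\sqrt Q$. Symmetrization and Dudley's entropy bound \citep{ledoux1991}, in the truncated form of \citet{srebro2010}, state that for a class containing zero
\[
 \E\sup_{h\in\mathcal H}\Big|\frac1n\sum_ih(x_i)-\E h(x_1)\Big|\le C\,\E\inf_{u>0}\Big(u+\frac1{\sqrt n}\int_u^\infty\sqrt{\log\mathcal N(t)}\,dt\Big).
\]
With $u=16\sqrt{Q/n}$ the right-hand side is at most $C\eps_0\,\E\sqrt Q\le C\eps_0$. Markov's inequality and $Z\le3$ complete the proof.
\end{proof}

\subsection{Conclusion}

With probability at least $9/10$, both $\mathcal E$ and the conclusion of Lemma~\ref{lem:uniform} hold. Assume this, and let $S$ and $\gamma\in(0,1]$ be given.

Suppose first that $V>n^2$. By the Cauchy--Schwarz inequality $\sum_jb_jt_j\le\sqrt{2V}$, so \eqref{eq:split} gives
\[
 |L_w(S)-L(S)|\le\eps_0V+12\sqrt{2V}+12\le\eps_0V+29V/n\le30\,\eps_0V .
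\]
Now suppose that $V\le n^2$. Take $J$ and $B$ from Lemma~\ref{lem:exchange} with $T=100/\gamma$, and let $K=\max\{1,\lceil\sqrt V\rceil\}\le n$. On the matched cells, \eqref{eq:split} and Lemma~\ref{lem:exchange}(i) give
\[
 |(w-\mu)(f_S;P_J)|\le\sum_{j\in J}18\,t_jb_j\le\frac{18}T\sum_{j\in J}V_j\le\gamma\Delta .
\]
On the other cells, Lemma~\ref{lem:uniform} gives $|(w-\mu)(f_S;P\setminus P_J)|\le CKB\eps_0\le C\eps_0T(1+V)$.

In both cases $|L_w(S)-L(S)|\le C\eps_0(1+V)/\gamma+\gamma\Delta$. By \eqref{eq:V}, $1+V\le3(L(S)+L(A))$, which proves \eqref{eq:sampling}.\qed

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

The notation of Appendix~\ref{app:sampling} is not used here. The integer $M$ is large, and $o(1)$ denotes a quantity bounded in absolute value by a function of $M$ alone that tends to zero. Let $G$ be a standard Gaussian vector in $\R^D$, and put
\[
 D=\lceil600\log M\rceil,\qquad\eta=16\sqrt{D/M},\qquad\beta=\sqrt{2/\pi},\qquad a=\beta+3\eta,\qquad R=\E\|G\|\le\sqrt D .
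\]
Note that $\eta D=o(1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The square $[-|t|,|t|]^2$ has at most the Gaussian measure of the centered disc of the same area. This is the inequality $(2\Phi(t)-1)^2\le1-e^{-2t^2/\pi}$ of \citet{polya1949}, and since $1-2/\pi>\frac13$ it implies
\begin{equation}\label{eq:polya}
 \frac{\varphi(t)^2}{\Phi(t)(1-\Phi(t))}\le\beta^2e^{-t^2/3}\qquad(t\in\R).
\end{equation}

\subsection{The construction}

\begin{lemma}\label{lem:directions}
There are unit vectors $\theta_1,\dots,\theta_M\in\R^D$ with $|\ip{\theta_i}{\theta_l}|\le\frac1{10}$ for $i\ne l$ such that a uniformly random element $Y$ of $\{\pm R\theta_i\}$ satisfies, for all unit vectors $u$ and all $b\in\R$,
\begin{equation}\label{eq:Y}
 \E|\ip uY|\ge\beta-\eta,\qquad\E|\ip uY-b|\le\E|G_1-b|+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta=G/\|G\|$, which is independent of $\|G\|$. Then $R\theta=\E[G\mid\theta]$. Hence $\E|R\ip u\theta|=\beta$, and $\E|R\ip u\theta-b|\le\E|G_1-b|$ by Jensen's inequality. Let the $\theta_i$ be independent copies of $\theta$. A given pair has $|\ip{\theta_i}{\theta_l}|>\frac1{10}$ with probability at most $2e^{-D/200}$, so some pair does with probability at most $1/M$. By symmetrization and the contraction inequality \citep[Theorem~4.12]{ledoux1991}, with independent uniform signs $\sigma_i$ and suprema over $\|u\|=1$ and $|b|\le R$,
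\[
 \E\sup\Big|\frac1M\sum_i|R\ip u{\theta_i}-b|-\E|R\ip u\theta-b|\Big|\le4\,\E\sup\Big|\frac1M\sum_i\sigma_i\big(R\ip u{\theta_i}-b\big)\Big|\le\frac{8R}{\sqrt M}.
\]
So the first supremum is at most $\eta$ with probability at least $\frac12$. Fix an outcome with both properties. Averaging over $u$ and $-u$ gives \eqref{eq:Y} for $|b|\le R$. For $|b|>R$ we have $\E|\ip uY-b|=|b|\le\E|G_1-b|$.
\end{proof}

The \emph{block} is the set of the $4M$ points $(\pm a,\pm R\theta_i)\in\R\times\R^D$, each of mass $1/(4M)$. A random point of the block is $X=(a\sigma,Y)$, where $\sigma$ is an independent uniform sign. We have $\E X=0$ and $\|X\|=R_1:=\sqrt{a^2+R^2}$. For a finite set $S$ of centers put
\[
 \gain(S)=R_1^2-\E\dist(X,S)^2 .
\]
The pair $(\pm a,0)$ has gain $a^2$.

For a unit vector $v=(v_0,v')\in\R\times\R^D$ write $x=|v_0|$ and $y=\|v'\|=\sqrt{1-x^2}$, and put
\[
 H(v,b)=\E|\ip vX-b|,\qquad H_0(x,b)=\E|\beta x\sigma+yG_1-b|,
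\]
with $\sigma$ independent of $G_1$. Conditioning on $\sigma$ and using \eqref{eq:Y} gives the first of the inequalities
\begin{equation}\label{eq:H}
 H(v,b)\le H_0(x,b)+\eta(3x+y),\qquad H_0(x,b)\le\E|G_1-b| .
\end{equation}
The second is Jensen's inequality, because $\beta\sigma$ has the law of $\E[G_0\mid\sgn G_0]$ for a further standard Gaussian $G_0$. For $b=0$ and $0<x<1$ it is strict: on the event that $G_0$ and $G_1$ have opposite signs, the sign of $xG_0+yG_1$ is not determined by $\sgn G_0$ and $G_1$.

\subsection{Good solutions for one block}

\begin{lemma}\label{lem:block}
There is an absolute constant $c_1\in(0,\beta^2]$ such that the following holds for large $M$.
\begin{enumerate}
\item[(i)] If $|S|=1$, then $\gain(S)\le0$. If $|S|=j\ge3$, then $\gain(S)\le(j-1)a^2-c_1(j-2)$.
\item[(ii)] If $|S|=2$, then $\gain(S)\le a^2$. If moreover $\gain(S)\ge a^2-\eta$, then the projections of both centers on $\R^D$ have squared norm $O(\eta)$.
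\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim holds because $\E X=0$. For the second, assign the points to nearest centers. A cluster $E$ of mass $p>0$ contributes at most $\|m\|^2/p$ to the gain, where $m=\E[X\one_E]$. If $0<p<1$, choose $t$ with $1-\Phi(t)=p$. For every unit vector $v$, by \eqref{eq:H},
\[
 \ip vm\le\E\max\{\ip vX-t,0\}+tp=\frac{H(v,t)-t}2+tp\le\E\max\{G_1-t,0\}+tp+2\eta=\varphi(t)+2\eta .
\]
Thus $\|m\|\le\varphi(t)+2\eta$. Also $\|m\|\le R_1p$, and so $\|m\|^2-\varphi(t)^2\le4\eta R_1p$. By \eqref{eq:polya} the contribution is at most
\[
 \beta^2(1-p)\,e^{-t^2/3}+4\eta R_1 .
\]
This bound also holds for $p\in\{0,1\}$, with $t=\pm\infty$. The numbers $1-p$ of the $j$ clusters sum to $j-1$. At least $j-2$ clusters have $p\le\frac13$, and for these $1-p\ge\frac23$ and $t\ge0.4$. Hence $\gain(S)\le\beta^2(j-1)-2c_1(j-2)+4\eta R_1j$ for a small absolute constant $c_1$. The claim follows from $j\le3(j-2)$, $\eta R_1=o(1)$ and $\beta\le a$.

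(ii) Write $S=\{m+\ell v,m-\ell v\}$ with a unit vector $v$ and $\ell>0$, and put $b=\ip vm$ and $H=H(v,b)$. From $\dist(X,S)^2=\|X-m\|^2+\ell^2-2\ell\,|\ip vX-b|$ we get
\begin{equation}\label{eq:gain2}
 \gain(S)=H^2-b^2-(\ell-H)^2-\|m-bv\|^2 .
\end{equation}
For both claims we may assume that $\gain(S)\ge a^2-\eta$. Since $a^2-\eta\ge\beta^2+3\eta$, this gives $H^2-b^2\ge\beta^2+3\eta$. In particular $|b|<R_1$, for otherwise $H=|b|$. Put $H_0=H_0(x,b)$ and $\Gamma(x,b)=H_0(x,b)^2-b^2$. By \eqref{eq:H},
\begin{equation}\label{eq:near}
 \beta^2+3\eta\le\Gamma(x,b)+2\eta H_0\,(3x+y)+10\eta^2 .
\end{equation}
As $H_0\le1+R_1$, we obtain $\Gamma(x,b)\ge\beta^2-o(1)$.

The function $\Gamma$ is continuous on $[0,1]\times\R$ and does not depend on $M$. With $\vartheta=2\Phi(b)-1$, the Cauchy--Schwarz inequality gives
\[
 (\E|G_1-b|)^2=(2\varphi(b)+b\vartheta)^2\le\frac{4\varphi(b)^2}{1-\vartheta^2}+b^2 .
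\]
So $\Gamma(x,b)\le\beta^2e^{-b^2/3}$ by \eqref{eq:polya} and \eqref{eq:H}. Moreover $\Gamma(x,0)<\beta^2$ for $0<x<1$, by the strict case of \eqref{eq:H}. By compactness,
\[
 b=o(1),\qquad\min\{x,y\}=o(1),\qquad H_0=\beta+o(1).
\]
If $x\le y$, the right-hand side of \eqref{eq:near} is at most $\beta^2+(2\beta+o(1))\eta$, which is impossible because $2\beta<3$. Hence $y=o(1)$.

Next we show that $y^2=O(\eta)$. By \eqref{eq:near}, $H_0\ge\beta-O(\eta)$. For an upper bound let $\Xi=\sigma(\beta x\sigma+yG_1-b)$. Then $\E\Xi=\beta x$ and $H_0=\E|\Xi|=\beta x+2\,\E\max\{-\Xi,0\}$. For large $M$ we have $\beta x-|b|\ge\frac12$, so $\max\{-\Xi,0\}\le\max\{y|G_1|-\frac12,0\}\le8y^4G_1^4$. Thus
\[
 H_0\le\beta x+48y^4\le\beta-\tfrac12\beta y^2+48y^4 ,
\]
and $y^2=O(\eta)$ follows because $y=o(1)$.

Now $|\ip{v'}Y|+|b|\le yR+|b|=o(1)$, since $\eta D=o(1)$. So $\ip vX-b$ always has the sign of $v_0\sigma$, and $H=ax\le a$. By \eqref{eq:gain2}, $\gain(S)\le a^2$ and $(\ell-H)^2+\|m-bv\|^2\le\eta$. The centers are $(m-bv)+(b\pm\ell)v$, and their projections on $\R^D$ have norm at most $\sqrt\eta+(|b|+\ell)y=O(\sqrt\eta)$.
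\end{proof}

\begin{lemma}\label{lem:support}
Let $w$ be a selection from the block, and let the pair $S$ minimize $L_w$ among sets of at most two centers. Suppose that, for some assignment to nearest centers, both centers are centroids of nonempty selected clusters. If $\gain(S)\ge a^2-\eta$, then the support of $w$ has at least $c_2M/\log^3M$ points.
\end{lemma}

\begin{proof}
Scale $w$ to total weight one, and let $\bar w_i$ be the total weight of the four points $(\pm a,\pm R\theta_i)$. The first coordinate of a centroid lies in $[-a,a]$. By Lemma~\ref{lem:block}(ii), both centers therefore have squared norm at most $a^2+O(\eta)$. If $p_c$ denotes the selected weight of the cluster of $c$, then
\[
 L_w(S)=R_1^2-\sum_{c\in S}p_c\|c\|^2\ge R_1^2-a^2-O(\eta).
\]
For a unit vector $u\in\R^D$ let $h=R\sum_i\bar w_i|\ip u{\theta_i}|$. The centers $(0,\pm hu)$ have selected loss $R_1^2-h^2$. Since $S$ is a minimizer, $h^2\le a^2+O(\eta)$, that is, $h\le\beta+O(\eta)$. Comparing with the first inequality in \eqref{eq:Y}, we find an absolute constant $C_2$ with
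\[
 \sum_i\bar w_i|\ip u{\theta_i}|\le\frac{1+C_2\eta}M\sum_i|\ip u{\theta_i}|\qquad\text{for all }u\in\R^D .
\]
Lemma~\ref{lem:freeze} applies to $z_i=(1+C_2\eta)/M-\bar w_i$, whose sum is $C_2\eta$. It gives
\[
 \|\bar w\|\le\frac{1+C_2\eta}{\sqrt M}+30\,C_2\,\eta\log M=O\Big(\frac{\log^{3/2}M}{\sqrt M}\Big).
\]
The probability vector $\bar w$ has at least $1/\|\bar w\|^2$ nonzero entries.
\end{proof}

\subsection{Many blocks}

Let $M=\lceil C_3(n/k)\log^3(2n/k)\rceil$. We choose the absolute constant $C_3$ so large that the preceding lemmas apply, that $\eta\le c_1/2$, and that
\begin{equation}\label{eq:M}
 c_2M/\log^3M>6n/k .
\end{equation}
Let $q=\lfloor k/2\rfloor\ge k/3$ and $\Lambda=\sqrt{4Mq(R^2+1)}$. The dataset consists of $q$ translates of the block and, if $k$ is odd, of one further point of mass one. We call these its \emph{pieces}, and place them in $\R^{D+1}$ at mutual distances greater than $2\Lambda$. The dimension is $O(\log(2n/k))$. Two centers per block, and one for the further point, show that $0<L^*\le qR^2$.

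Let $w$ be a selection of budget $n$. If its support has fewer than $k$ points, enlarge it to exactly $k$ data points. These points are a minimizer for both the old and the new selection. It therefore suffices to treat a selection with at least $k$ points in its support, and an arbitrary minimizer $S$ of $L_w$. We claim that
\begin{equation}\label{eq:claim}
 L(S)\ge qR^2+\eta q/2 .
\end{equation}

We may assume that $L(S)\le q(R^2+1)$. Then every data point is within $\Lambda$ of a center. Let $S_l$ be the set of centers within $\Lambda$ of the $l$th block, and $j_l=|S_l|$. No center is within $\Lambda$ of two pieces. Hence $j_l\ge1$ and $\sum_lj_l\le2q$, and the points of the $l$th block, and no other points, have their nearest centers in $S_l$. Computing gains relative to the translated blocks,
\begin{equation}\label{eq:sum}
 L(S)\ge qR^2+\sum_l\big(a^2-\gain(S_l)\big).
\end{equation}

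Call the $l$th block \emph{good} if $j_l=2$ and $\gain(S_l)\ge a^2-\eta$. In a good block both centers are centroids of nonempty selected clusters, by the fact recalled in Section~\ref{sec:setting}. They also minimize the selected loss of this block among sets of at most two centers, since otherwise replacing them would lower $L_w(S)$. By Lemma~\ref{lem:support} and \eqref{eq:M}, a good block contains more than $6n/k\ge2n/q$ selected points. So at most $q/2$ blocks are good.

Let $q_1$ blocks have $j_l=1$, let $q_3$ blocks have $j_l\ge3$, and let $q_2$ blocks have $j_l=2$ without being good. Put $e=\sum_{l:j_l\ge3}(j_l-2)$. Then $q_3\le e\le q_1$, because $\sum_l(j_l-2)\le0$. By Lemma~\ref{lem:block},
\[
 \sum_l\big(a^2-\gain(S_l)\big)\ \ge\ a^2q_1-(a^2-c_1)e+\eta q_2\ \ge\ c_1q_1+\eta q_2\ \ge\ \eta\,(q_1+q_2+q_3)\ \ge\ \frac{\eta q}2 .
\]
With \eqref{eq:sum} this proves \eqref{eq:claim}. Finally,
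\[
 \frac{L(S)}{L^*}-1\ \ge\ \frac\eta{2R^2}\ \ge\ \frac8{\sqrt{DM}}\ \ge\ \frac{c_0}{\log^2(2n/k)}\sqrt{\frac kn},
\]
which proves Theorem~\ref{thm:barrier}.\qed

\end{document}
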